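\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ddgap}{\textup{D-DGap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Minimax Dynamic Duality Gap of\\ Online Convex-Concave Optimization with Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant, the dimension-free minimax dynamic duality gap (D-DGap) of Online Convex-Concave Optimization with multiple predictors. Meng, Lei and Liu bound the D-DGap, up to logarithmic factors, by the smaller of the worst-case rate and the cumulative error of the best predictor. We replace this minimum by a single rate, defined through the moduli of continuity of the prediction errors, and prove a matching lower bound for every sequence of moduli. The new rate has no logarithmic overhead in the horizon, can be smaller by a factor of order $\sqrt T$, and allows the best predictor to change over time. Our algorithm needs no smoothness and works when each player observes only its own loss function. Its joint move is a fixed point. A full-information variant replaces the fixed point by one convex-concave problem per round, at an additive doubly logarithmic cost.
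\end{abstract}

\section{Introduction}

In Online Convex Optimization \citep[OCO,][]{zinkevich}, a learner repeatedly picks a point $x_t$ of a convex set and then pays a convex loss $\ell_t(x_t)$. In a changing environment, it is judged by its dynamic regret $\sum_{t=1}^T(\ell_t(x_t)-\ell_t(u_t))$ against a moving comparator. For comparators of path length $P_T$, the worst-case rate is $\sqrt{(1+P_T)T}$ \citep{ader}, and predictions of the losses can reduce it.

Online Convex-Concave Optimization (OCCO) is the two-player version. The players choose $(x_t,y_t)\in X\times Y$, a convex-concave payoff $f_t$ is revealed, and performance is measured by the \emph{dynamic duality gap}
\[
\ddgap(u_{1:T},v_{1:T})=\sum_{t=1}^T\bigl(f_t(x_t,v_t)-f_t(u_t,y_t)\bigr).
\]
Suppose that $d$ predictors $h_t^1,\dots,h_t^d$ of $f_t$ arrive before each move. The main theorem of \citet{mll} gives
\begin{equation}\label{eq:old}
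\ddgap\le\widetilde O\Bigl(\min\Bigl\{\min_k V_T^k,\ \sqrt{(1+\min\{P_T,C_T\})T}\Bigr\}\Bigr),
\qquad V_T^k=\sum_{t=1}^T\max|f_t-h_t^k|,
\end{equation}
where $C_T$ is the path length of the best responses. Each term of this minimum ignores the information in the other. Once every $V_T^k$ reaches $\sqrt T$, the bound shows no benefit from the predictors against a static comparator, even if their error in each round is only $T^{-1/2}$.

We find how prediction error and path length combine. Scale the diameter and the Lipschitz constant to $1$, and let $\omega_t^k$ be the modulus of continuity of $f_t-h_t^k$. Put $K=1+\min\{P_T,C_T\}$. For a sequence $\kappa_1,\dots,\kappa_T$ of predictor indices with $S$ switches, put $L=\min\{T,(S+1)\ln(ed)\}$. Simultaneously for all comparators and all $\kappa$, our algorithm guarantees
\begin{equation}\label{eq:new}
\ddgap\le O\Biggl(\max_{s\in[0,1]^T,\ \sum_t s_t^2\le K}\ \sum_{t=1}^T\omega_t^{\kappa_t}(s_t)+\min\bigl\{L,\sqrt{KL}\bigr\}\Biggr).
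\end{equation}
This is Theorem~\ref{thm:main}. It implies \eqref{eq:old}. If the errors are $\beta_t$-Lipschitz, it gives $O(\sqrt{K(L+\sum_t\beta_t^2)})$, which can be constant when \eqref{eq:old} is of order $\sqrt T$. Proposition~\ref{prop:lower} shows that \eqref{eq:new} is tight for every sequence of moduli, every path length, every $S$ and every $d\ge2$.

We keep the three module names of \citet{mll}, but the constructions differ.
\begin{itemize}
\item \emph{Adaptive Module:} a family of implicit optimistic learners, one for each scale of path length. Each selects its own mixture of predictors.
\item \emph{Integration Module:} a chain of two-way decisions that follows each learner to within a constant multiple of that learner's guarantee.
\item \emph{Multi-Predictor Aggregator:} a sequence of weighted medians that gives the chain one hint, accurate at all error scales at once.
\end{itemize}
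The $x$-player updates from $f_t(\cdot,y_t)$ alone, and the $y$-player from $f_t(x_t,\cdot)$ alone. This answers the question about one-sided feedback raised by \citet{mll}, provided that, as in their algorithm, the players agree on their joint move.

\medskip\noindent\textbf{Technical Challenges.}
The best predictor depends on the comparator. Against a static comparator, the slope of the error can be what matters. Against a fast comparator, only its range matters. The learners must therefore trust different predictors, and their advice must be combined without charging one learner for the errors of another. Moreover, exponential weights over $\log T$ learners leaves a $\log\log T$ term, whereas \eqref{eq:new} can be constant. Our chain avoids this term because its links have summable costs. Links that are too sensitive for a large error ignore it together, so the error is paid for only once.

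\medskip\noindent\textbf{Related Work.}
In OCO, gradient hints \citep{rs} were brought to dynamic regret by \citet{jadbabaie}. \citet{gokcesu} obtain second-order dynamic regret without logarithmic factors. For smooth losses, \citet{zhao} and \citet{yuzhao} obtain $O(\sqrt{(1+P_T)(1+P_T+\mathcal V_T)})$, where $\mathcal V_T$ is the gradient variation. Their methods use only gradients, while ours use proximal steps. \citet{campolongo} use proximal steps to obtain a single-player bound of the form \eqref{eq:old}. \citet{scroccaro} combine gradient errors and value errors for a given splitting of the loss into a smooth and a nonsmooth part. Their combined bound grows at least linearly in the path length. Our Corollary~\ref{cor:split} holds for the best splitting of the error in hindsight.

Online saddle point problems were studied by \citet{cardoso}, and time-varying matrix games by \citet{zzlz}. \citet{mengliu} introduced optimistic proximal point methods with several predictors. \citet{vyas} study other performance measures under curvature conditions. To our knowledge, \eqref{eq:old} is the best previous D-DGap bound with predictors for general convex-concave payoffs, and \eqref{eq:new} is new even for one player.

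Several of our tools have precedents. The learners use the update of \citet{scroccaro}. Horizon-free switching bounds like Lemma~\ref{lem:hedge} are due to \citet{herbster} and \citet{blum}. Each link of the chain is an optimistic relative of $(\mathcal A,\mathcal B)$-Prod \citep{sani}, analyzed with the inequality of \citet{cms}. Chains of two-way combiners appear in \citet{kapralov} and \citet{pasteris}. The coarse-to-fine use of medians is in the spirit of \citet{lepski}, and \citet{wei} use a fixed point for hints that depend on the move. Our full-information variant uses the payoff matrix between experts of \citet{mll}, dilated variables \citep{hoda}, and weighted entropy with correction terms \citep{clw}.

\section{Preliminaries}

Unmarked norms are Euclidean, and $\one_i$ is the $i$-th unit vector. In our results, $O$ and $\Theta$ hide only absolute constants.

A \emph{modulus} is a nondecreasing subadditive function $\omega\colon[0,1]\to[0,1]$ with $\omega(s)\le s$. It is continuous and satisfies $\omega(s)\le n\,\omega(s/n)$ for every integer $n\ge1$. Taking $n=\lceil1/\lambda\rceil$ gives
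\begin{equation}\label{eq:sub}
\omega(\lambda s)\ge\lambda\,\omega(s)/2,\qquad 0<\lambda\le1.
\end{equation}
For $\eta>0$ and $a\ge0$, define
\[
\delta_\eta(\omega)=\max_{0\le s\le1}\Bigl\{\omega(s)-\frac{s^2}{2\eta}\Bigr\},\qquad H_\eta(a)=\min\{a,\eta a^2\}.
\]
These quantities satisfy
\begin{equation}\label{eq:delta}
H_\eta(\omega(1))/8\le\delta_\eta(\omega)\le\min\{1,\eta\}.
\end{equation}
The upper bound follows from $\omega(s)\le s$. For the lower bound, take $s=\min\{1,\eta\,\omega(1)/2\}$. Then \eqref{eq:sub} gives $\omega(s)-s^2/(2\eta)\ge s\,\omega(1)/4$.

\emph{Restarted Hedge} receives loss vectors $l_t\in[0,1]^d$. It starts with unit weights, outputs the normalized weights $\xi_t$, and multiplies the $k$-th weight by $1-l_t^k/2$. It resets the weights whenever the sum of $\ip{\xi_t}{l_t}$ since the last reset reaches $4\ln d$.

\begin{lemma}[Switching Bound for Restarted Hedge]\label{lem:hedge}
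Over at most $T$ rounds, for every index sequence $\kappa$ with at most $S$ switches,
\[
\sum_t\ip{\xi_t}{l_t}\le3\sum_t l_t^{\kappa_t}+4\min\{T,(S+1)\ln(ed)\}.
\]
\end{lemma}

Proofs not given in the text are in Appendix~\ref{app}.

\section{Main Results}

We first state the model and the target rate. We then give the lower bound, construct the three modules and combine them.

\subsection{Problem Formalization}

Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces, and let $Z=X\times Y$. Round $t$ has three steps.
\begin{itemize}
\item \emph{Predictions:} the players receive continuous convex-concave functions $h_t^1,\dots,h_t^d$ on $Z$.
\item \emph{Actions:} they jointly choose $(x_t,y_t)\in Z$.
\item \emph{Feedback:} the environment picks a continuous convex-concave $f_t$. The $x$-player observes $f_t(\cdot,y_t)$ and the $y$-player observes $-f_t(x_t,\cdot)$.
\end{itemize}

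\begin{assumption}\label{ass}
The diameter of $Z$ is at most $D$, and every error $f_t-h_t^k$ is $G$-Lipschitz on $Z$. The players know $D$, $G$ and $T\ge2$.
\end{assumption}

In the setting of \citet{mll}, one can take $D=D_X+D_Y$ and $G=2(G_X+G_Y)$. We do not need their bound on payoff values or their smoothness condition on predictors. Assumption~\ref{ass} is in force throughout. We divide lengths by $D$ and payoffs by $GD$, so that $D=G=1$.

Write $w_t=(u_t,v_t)$ and $P_T=\sum_{t=2}^T\norm{w_t-w_{t-1}}\le T-1$. This is within a factor $\sqrt2$ of the sum of the two individual path lengths. Let $C_T$ be the path length of a sequence $(x_t',y_t')$ in which $x_t'$ minimizes $f_t(\cdot,y_t)$ and $y_t'$ maximizes $f_t(x_t,\cdot)$. Since $Z$ is convex,
\[
\omega_t^k(s)=\max\bigl\{|(f_t-h_t^k)(z)-(f_t-h_t^k)(z')|:\ z,z'\in Z,\ \norm{z-z'}\le s\bigr\}
\]
is a modulus. Fix any $\kappa\in\{1,\dots,d\}^T$, let $S$ be its number of switches, and let $L=\min\{T,(S+1)\ln(ed)\}$. The algorithms do not depend on $\kappa$. For $K\ge1$, define
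\[
E(K)=\max\Bigl\{\sum_{t=1}^T\omega_t^{\kappa_t}(s_t):\ s\in[0,1]^T,\ \sum_{t=1}^Ts_t^2\le K\Bigr\},
\qquad R(K)=E(K)+\min\bigl\{L,\sqrt{KL}\bigr\}.
\]

\begin{lemma}[Properties of the Rate]\label{lem:rate}
The function $R$ is nondecreasing and at least $1$. Moreover:
\begin{enumerate}
\item[(a)] $R(mK)\le2\sqrt m\,R(K)$ for all $m\ge1$.
\item[(b)] If $B\ge R(K)$ and $\eta=K/B$, then $\sum_{t}\delta_\eta(\omega_t^{\kappa_t})+L\min\{1,\eta\}\le2R(K)$.
\end{enumerate}
\end{lemma}

\subsection{Adaptive Module}

We begin by showing that both terms of $R$ are necessary. For moduli $\varphi_1,\dots,\varphi_T$, let $E_\varphi(K)$ denote $E(K)$ with $\varphi_t$ in place of $\omega_t^{\kappa_t}$.

\begin{proposition}[Lower Bound for Every Error Profile]\label{prop:lower}
Let $X$ be the ball of radius $1/2$ in $\mathbb R^T$ and let $Y=\{0\}$. Fix $K\ge1$, $d$, $S$ and moduli $\varphi_t$. For every algorithm, even a randomized one that observes all of $f_t$, there are instances and comparators with $1+P_T\le K$ of each of the following kinds.
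\begin{enumerate}
\item[(a)] We have $\omega_t^k\le\varphi_t$ for all $t,k$, and $\mathbb E[\ddgap]\ge E_\varphi(K)/8$.
\item[(b)] Provided $d\ge2$, some $\kappa$ with at most $S$ switches has $h_t^{\kappa_t}=f_t$ for all $t$, and $\mathbb E[\ddgap]\ge\min\{L,\sqrt{KL}\}/24$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Round $t$ hides a random sign in a fresh coordinate, at spatial scale $s_t$. Not knowing it costs a constant times $\varphi_t(s_t)$. One comparator point can match all signs in a block of rounds with $\sum s_t^2\le1$, and the path length pays for about $K$ blocks. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

We describe the modules for the $x$-player, whose loss is $\ell_t=f_t(\cdot,y_t)$ and whose predicted losses are $\ell_t^k=h_t^k(\cdot,y_t)$. The $y$-player runs its own copy on $-f_t(x_t,\cdot)$ and $-h_t^k(x_t,\cdot)$. For now we treat the $\ell_t^k$ as known before the move. Section~\ref{sec:agg} justifies this.

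Let $N=\lceil\log_2T\rceil$. There is one learner, or \emph{level}, for each $i=0,\dots,N$. Each is tuned by the following rule.

\medskip\noindent\emph{Budget rule.}
Level $i$ keeps a budget $B_{t,i}$, initially $1$, and uses the learning rate $\eta_{t,i}=2^i/B_{t,i}$. It runs a copy of Restarted Hedge with output $\xi_{t,i}$. After round $t$ it computes scores
\begin{equation}\label{eq:score}
0\le l_{t,i}^k\le\delta_{\eta_{t,i}}(\omega_t^k),\qquad k=1,\dots,d,
\end{equation}
passes $l_{t,i}/\min\{1,\eta_{t,i}\}$ to that copy, and is charged $\varepsilon_{t,i}=\ip{\xi_{t,i}}{l_{t,i}}$. When the total charge under the current budget exceeds that budget, the level doubles the budget and starts a new copy of Restarted Hedge.

\begin{lemma}[Budgets]\label{lem:budget}
For any scores satisfying \eqref{eq:score}, we have $B_{T,i}\le16R(2^i)$ and $\sum_t\varepsilon_{t,i}\le4B_{T,i}$.
\end{lemma}

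\begin{proof}
Consider the rounds played under a budget $B\ge8R(2^i)$, and let $\eta=2^i/B$. By Lemmas~\ref{lem:hedge} and~\ref{lem:rate}(b), their total charge is at most
\[
3\sum_t\delta_\eta(\omega_t^{\kappa_t})+4L\min\{1,\eta\}\le8R(2^i)\le B.
\]
Such a budget is never doubled, which proves the first claim. The total charge under any budget $B$ is at most $B+1\le2B$. Summing over the budgets proves the second claim.
\end{proof}

Starting from any $c_{1,i}\in X$, level $i$ computes its advice, its next center and its scores as
\begin{equation}\label{eq:level}
\begin{aligned}
x_{t,i}&=\argmin_{x\in X}\ \sum_k\xi_{t,i}^k\ell_t^k(x)+\frac{\norm{x-c_{t,i}}^2}{2\eta_{t,i}},\qquad
c_{t+1,i}=\argmin_{x\in X}\ \ell_t(x)+\frac{\norm{x-c_{t,i}}^2}{2\eta_{t,i}},\\
l_{t,i}^k&=\max\Bigl\{0,\ (\ell_t-\ell_t^k)(x_{t,i})-(\ell_t-\ell_t^k)(c_{t+1,i})-\frac{\norm{x_{t,i}-c_{t+1,i}}^2}{2\eta_{t,i}}\Bigr\}.
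\end{aligned}
\end{equation}
These scores satisfy \eqref{eq:score}. They use each error at only two points, so no modulus is ever computed.

\begin{proposition}[Guarantee of Each Level]\label{prop:level}
If $1+\sum_{t\ge2}\norm{u_t-u_{t-1}}\le2^i$, then $\sum_t(\ell_t(x_{t,i})-\ell_t(u_t))\le80R(2^i)$.
\end{proposition}

\subsection{Integration Module}

The player moves to a convex combination $x_t=\sum_ip_t(i)\,x_{t,i}$. Define $r_t\in\mathbb R^{N+1}$ by $r_t(i)=\ell_t(x_{t,i})-\ell_t(x_{t,0})$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\ell_t(x_t)-\ell_t(x_{t,i})\le\ip{r_t}{p_t-\one_i}.
\end{equation}
In this section we suppose that a hint $m_t$ with error $a_t=\norm{r_t-m_t}_\infty\le1$ is available before $p_t$ is chosen.

Link $j$ of the chain divides its weight between level $j$ and the mixture of all higher levels. It stores a cumulative loss $\Gamma_{t,j}$ and a scale $b_{t,j}$, with $\Gamma_{1,j}=0$ and $b_{1,j}=2^{-j}$. Set $p_{t,N}=\one_N$, $q_{t,N}=1$ and $\nu_{t,N}=0$. For $j=N-1,\dots,0$, compute
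\begin{equation}\label{eq:chain}
\nu_{t,j}=\one_j-p_{t,j+1},\qquad
q_{t,j}=\min\Bigl\{1,\exp\Bigl(-\frac{\Gamma_{t,j}+\ip{m_t}{\nu_{t,j}}}{4b_{t,j}}\Bigr)\Bigr\},\qquad
p_{t,j}=p_{t,j+1}+q_{t,j}\nu_{t,j},
\end{equation}
and output $p_t=p_{t,0}$. After the round, call link $j$ \emph{active} if $a_t\le b_{t,j}$. Put $e_{t,j}=\ip{r_t-m_t}{\nu_{t,j}}$ for active links and $e_{t,j}=0$ for the others. For $j=0,\dots,N$, update
\begin{equation}\label{eq:chainup}
\lambda_{t,j}=\ip{m_t}{\nu_{t,j}}+e_{t,j},\qquad
\Gamma_{t+1,j}=\Gamma_{t,j}+\lambda_{t,j}+\frac{e_{t,j}^2}{4b_{t,j}},\qquad
b_{t+1,j}=b_{t,j}+2^{-j}H_{1/b_{t,j}}(a_t).
\end{equation}
An inactive link thus behaves as though the hint had been exact.

\begin{theorem}[Guarantee of the Chain]\label{thm:chain}
Let $A_j=\inf_{\eta>0}\{1+2^j/\eta+\sum_tH_\eta(a_t)\}$. For every $i\le N$,
\[
\sum_{t=1}^T\ip{r_t}{p_t-\one_i}\le3A_i+4\sum_{j<i}2^{-j}A_j.
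\]
\end{theorem}

\begin{proof}
\emph{Scales.} The map $b\mapsto b+2^{-j}\min\{a,a^2/b\}$ is nondecreasing in $b$ and nonincreasing in $j$. By induction, $b_{t,j}\ge b_{t,j+1}$. Hence the inactive links form a final segment of $\{0,\dots,N\}$. We also have
\begin{equation}\label{eq:scale}
1+\sum_tH_{1/b_{t,j}}(a_t)=2^jb_{T+1,j}\le A_j.
\end{equation}
To see the inequality, fix $\eta$. Just after the last round with $b_{t,j}\le1/\eta$, or at the start if there is no such round, $2^j$ times the scale is at most $2^j/\eta+1$. Each later round adds at most $H_\eta(a_t)$ to it.

\emph{One link.} Fix $j<N$, omit it from the notation, and put $\beta_t=4b_t$. The function
\[
U_\beta(\Gamma)=\int_0^\Gamma\min\{1,\exp(-s/\beta)\}\,ds
\]
is concave in $\Gamma$, nondecreasing in $\beta$, and at most $\min\{\beta,\Gamma\}$. Let $\widehat\Gamma=\Gamma_t+\ip{m_t}{\nu_t}$, so that $q_t=U'_{\beta_t}(\widehat\Gamma)$. Concavity gives
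\[
U_{\beta_t}(\widehat\Gamma)-U_{\beta_t}(\Gamma_t)\ge q_t\ip{m_t}{\nu_t}.
\]
Since $\ln U_\beta'$ is $(1/\beta)$-Lipschitz, for every real $s$,
\[
U_{\beta_t}(\widehat\Gamma+s)-U_{\beta_t}(\widehat\Gamma)\ge q_t\beta_t\bigl(1-\exp(-s/\beta_t)\bigr).
\]
Take $s=e_t+e_t^2/\beta_t$. We have $|e_t|\le\beta_t/2$ because $\norm{\nu_t}_1\le2$, and $\exp(-x-x^2)\le1-x$ for $|x|\le1/2$. The last right-hand side is therefore at least $q_te_t$. Adding the two displays and summing over $t$ gives $\sum_tq_t\lambda_t\le U_{\beta_T}(\Gamma_{T+1})\le\min\{\beta_T,\Gamma_{T+1}\}$. Since $e_t^2/\beta_t\le H_{1/b_t}(a_t)$, it follows from \eqref{eq:scale} that
\begin{equation}\label{eq:link}
\sum_tq_{t,j}\lambda_{t,j}\le4\cdot2^{-j}A_j,\qquad\sum_t(q_{t,j}-1)\lambda_{t,j}\le A_j.
\end{equation}
The second inequality also holds trivially for $j=N$.

\emph{The chain.} For $n\le i$, \eqref{eq:chain} gives
\[
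p_{t,n}-\one_i=\sum_{n\le j<i}q_{t,j}\nu_{t,j}+(q_{t,i}-1)\nu_{t,i}.
\]
Consequently,
\[
\ip{r_t}{p_t-\one_i}=\sum_{j<i}q_{t,j}\lambda_{t,j}+(q_{t,i}-1)\lambda_{t,i}+\chi_t,
\]
where $\chi_t=0$ if link $i$ is active. Otherwise $\chi_t=\ip{r_t-m_t}{p_{t,n}-\one_i}$, where $n$ is the first inactive link, and so $\chi_t\le2a_t=2H_{1/b_{t,i}}(a_t)$. Sum over $t$ and apply \eqref{eq:scale} and \eqref{eq:link}.
\end{proof}

\subsection{Multi-Predictor Aggregator}\label{sec:agg}

The chain needs one hint that makes $\sum_tH_\eta(a_t)$ small for all $\eta$ together. Predictor $k$ proposes the vector $r_t^k(i)=\ell_t^k(x_{t,i})-\ell_t^k(x_{t,0})$, with error $a_t^k=\norm{r_t-r_t^k}_\infty\le\omega_t^k(1)\le1$.

For each scale $n=1,\dots,N$, run a copy of Restarted Hedge in which predictor $k$ loses $1$ if $a_t^k>2^{-n}$ and loses $0$ otherwise. Let $\mu_{t,n}$ be the coordinatewise lower weighted median of $r_t^1,\dots,r_t^d$ under that copy's current weights. Refine the hint from coarse to fine:
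\begin{equation}\label{eq:median}
m_{t,0}=r_t^1,\qquad
m_{t,n}=\text{projection of }\mu_{t,n}\text{ onto }\{m:\norm{m-m_{t,n-1}}_\infty\le2^{1-n}\},\qquad
m_t=m_{t,N}.
\end{equation}
The projection clips each coordinate separately.

\begin{proposition}[Guarantee of the Aggregator]\label{prop:agg}
We have $a_t\le1$ for all $t$, and for all $\eta>0$,
\[
\sum_tH_\eta(a_t)\le1+432\sum_tH_\eta(a_t^{\kappa_t})+288L\min\{1,\eta\}.
\]
\end{proposition}

It remains to define the joint move. Given the past, let $\mathsf X_t(y)$ be the point that the $x$-player's modules would output on the predicted losses $h_t^k(\cdot,y)$. Each $x_{t,i}$ is the unique minimizer over $X$ of a function jointly continuous in $(x,y)$, so it is continuous in $y$. The Hedge weights depend only on the past. Medians with fixed weights, clipping and the operations in \eqref{eq:chain} are continuous. Hence $\mathsf X_t$ is continuous, as is the corresponding map $\mathsf Y_t$. By Brouwer's theorem, there is a point of $Z$ with
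\begin{equation}\label{eq:fix}
x_t=\mathsf X_t(y_t),\qquad y_t=\mathsf Y_t(x_t).
\end{equation}
The players choose any such point. Each has then acted on exactly the predicted losses assumed above.

\begin{theorem}[Minimax D-DGap]\label{thm:main}
Under Assumption~\ref{ass} and one-sided feedback, simultaneously for all comparator sequences and all predictor sequences $\kappa$,
\[
\ddgap(u_{1:T},v_{1:T})\le O\bigl(R(1+\min\{P_T,C_T\})\bigr).
\]
In addition, each player's dynamic regret against any comparator of path length $P$ is at most $O(R(1+P))$.
\end{theorem}

\begin{proof}
Take $\eta=2^j/R(2^j)$ in the definition of $A_j$. Proposition~\ref{prop:agg}, \eqref{eq:delta} and Lemma~\ref{lem:rate}(b) give $A_j=O(R(2^j))$. By Lemma~\ref{lem:rate}(a),
\[
\sum_j2^{-j}A_j=O\Bigl(R(1)\sum_j2^{-j/2}\Bigr)=O(R(1)).
\]
Given a comparator of path length $P$, let $i=\lceil\log_2(1+P)\rceil\le N$. Combining \eqref{eq:jensen}, Theorem~\ref{thm:chain} and Proposition~\ref{prop:level}, the player's regret is at most $O(R(2^i))=O(R(1+P))$. The D-DGap is the sum of the two players' regrets, so it is at most $O(R(1+P_T))$. It is also at most the D-DGap against $(x_t',y_t')$, which is at most $O(R(1+C_T))$.
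\end{proof}

\subsection{Structure and Advantages}

Algorithm~\ref{alg} lists the steps in order.

\begin{algorithm}[ht]
\caption{OCCO with multiple predictors and one-sided feedback}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Receive $h_t^1,\dots,h_t^d$.
\State Form $\mathsf X_t$ and $\mathsf Y_t$ from the advice \eqref{eq:level}, the hint \eqref{eq:median} and the weights \eqref{eq:chain}.
\State Play a solution of \eqref{eq:fix}. Each player observes its own loss function.
\State Each player updates its centers, budgets, Hedge copies and links.
\EndFor
\end{algorithmic}
\end{algorithm}

Fix $d\ge2$, $S$, $K$ and moduli $\varphi_t$. Consider all instances in which some $\kappa$ with at most $S$ switches satisfies $\omega_t^{\kappa_t}\le\varphi_t$ for every $t$, and all comparators with $1+P_T\le K$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}, the minimax D-DGap of this class, in the worst case over domains, is
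\[
\Theta\bigl(E_\varphi(K)+\min\{L,\sqrt{KL}\}\bigr).
\]
One algorithm attains it for all $S$, $K$ and $\varphi$. For $d=1$, the same holds up to an additive constant. The following consequence is easier to compare with earlier bounds.

\begin{corollary}\label{cor:split}
Let $K=1+\min\{P_T,C_T\}$. Write each error $f_t-h_t^{\kappa_t}$, in any way, as a function bounded in absolute value by $\rho_t$ plus a $\beta_t$-Lipschitz function. Then
\[
\ddgap\le O\Bigl(\sum_t\rho_t+\sqrt{K\sum\nolimits_t\beta_t^2}+\min\{L,\sqrt{KL}\}\Bigr).
\]
In particular, $\ddgap\le O\bigl(\min\{\min_kV_T^k+\ln(ed),\ \sqrt{KT}\}\bigr)$.
\end{corollary}

\begin{proof}
Use $\omega_t^{\kappa_t}(s)\le2\rho_t+\beta_ts$ and the Cauchy--Schwarz inequality. For the last claim, take either $\kappa$ constant and $\beta_t=0$, or $\rho_t=0$ and $\beta_t=1$, recalling that $L\le T$.
\end{proof}

When $Y$ is a single point, \eqref{eq:fix} is explicit, and Algorithm~\ref{alg} is an OCO algorithm with $O(\log T)$ proximal steps per round. For two players, we do not claim an efficient method for \eqref{eq:fix}. In the full-information model of \citet{mll}, the fixed point can be replaced by a convex problem at a small cost.

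\begin{theorem}[D-DGap with a Convex-Concave Step]\label{thm:convex}
Suppose that all of $f_t$ is revealed after each round. There is an algorithm that, in each round, solves one convex-concave saddle point problem in $O((1+\dim Z)\log T)$ variables and $N+1$ proximal problems, and that guarantees
\[
\ddgap\le O\bigl(\min\{R(K)+\ln\ln(K+2),\ R(T)\}\bigr),\qquad K=1+\min\{P_T,C_T\},
\]
for all comparator sequences and all $\kappa$.
\end{theorem}

In this algorithm, every pair of levels plays the game predicted by whichever of the two has the larger learning rate. The rule is symmetric in the pair, which keeps the joint problem convex-concave. The additive term disappears from each of the bounds $O(\min_kV_T^k+\ln(ed))$, $O(\sqrt{KT})$ and, for $\beta_t$-Lipschitz errors, $O(\sqrt{K(L+\sum_t\beta_t^2)})$.

\section{Examples}

We compare the guarantees \eqref{eq:old} and \eqref{eq:new} in three environments.
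\begin{itemize}
\item \emph{Case I: steady drift.} Take the payoffs used in the experiments of \citet{mll},
\[
f_t(x,y)=\tfrac12(x-x_t^*)^2-\tfrac12(y-y_t^*)^2+(x-x_t^*)(y-y_t^*)\quad\text{on }[-1,1]^2.
\]
Let the saddle point move a distance $T^{-1/2}$ per round, and predict $f_t$ by $f_{t-1}$. The error is affine with slope $\Theta(T^{-1/2})$. Then \eqref{eq:old} is at least of order $\sqrt T$, while \eqref{eq:new} is $O(\sqrt{1+P_T})$.
\item \emph{Case II: a change of regime.} One predictor is exact in the first half of the rounds and another in the second half. Each has constant error in the other half. Then \eqref{eq:old} is at least of order $\sqrt T$, and it is linear in $T$ when $P_T$ and $C_T$ are. The bound \eqref{eq:new} is $O(1)$ for every comparator.
\item \emph{Case III: errors at two scales.} The error of a single predictor is a linear function of slope $\Theta(T^{-1/2})$ plus a function of size $O(1/T)$ with Lipschitz constant $\Theta(1)$. The bounds based on value errors alone and on slope errors alone are both at least of order $\sqrt T$. Corollary~\ref{cor:split} gives $O(\sqrt{1+P_T})$, although the algorithm is not told the splitting.
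\end{itemize}

\section{Conclusion}

We have determined the dimension-free minimax D-DGap in terms of the moduli of the prediction errors, the path length, the number of predictors and the number of switches among them. The optimal rate is attainable with one-sided feedback.

Three questions remain. We do not know whether the rate can be attained by players who cannot coordinate their move, or whether the additive term in Theorem~\ref{thm:convex} can be removed. Finally, our lower bound uses dimension $T$, and smaller rates may be possible in fixed dimension.

\appendix
\section{Supplementary Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:hedge}}

The resets divide the rounds into runs. Let $\Lambda$ be the sum of $\ip{\xi_t}{l_t}$ over one run, so that $\Lambda\le4\ln d+1\le4\ln(ed)$. At the end of the run, the total weight is at most $d\exp(-\Lambda/2)$. The $k$-th weight is at least $2^{-\sum_tl_t^k}$, because $1-x/2\ge2^{-x}$ on $[0,1]$. Thus $\Lambda\le2\ln d+(2\ln2)\sum_tl_t^k$, with the sum taken over the run.

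A completed run has $\Lambda\ge4\ln d$, and therefore $\Lambda\le3\sum_tl_t^k$ for every $k$. This handles all completed runs on which $\kappa$ is constant. There are at most $S+1$ other runs, each contributing at most $4\ln(ed)$. Finally, the total loss is always at most $T$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}

Monotonicity is clear, and $R\ge1$ because $K,L\ge1$. If $s\in[0,1]^T$ and $\sum_ts_t^2\le r^2K$ with $r>0$, then $s/\lceil r\rceil$ is feasible for $E(K)$. By subadditivity,
\[
\sum_t\omega_t^{\kappa_t}(s_t)\le\lceil r\rceil E(K).
\]
Taking $r=\sqrt m$ proves (a). For (b), let $s_t$ attain $\delta_\eta(\omega_t^{\kappa_t})$ and define $r\ge0$ by $\sum_ts_t^2=r^2K$. Then
\[
\sum_t\delta_\eta(\omega_t^{\kappa_t})\le(r+1)E(K)-\frac{r^2B}2\le E(K)+\frac{E(K)^2}{2B}\le\frac32E(K).
\]
It remains to check that $L\min\{1,\eta\}\le\min\{L,\sqrt{KL}\}$. This is immediate if $L\le K$. Otherwise $B\ge\sqrt{KL}$, so $L\eta\le\sqrt{KL}$. \qed

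\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(a) Let $s^*$ attain $E_\varphi(K)$ and put $s_t=s_t^*/2$. Let $\alpha_t=\varphi_t(s_t)/(2s_t)\le1/2$, with $\alpha_t=0$ if $s_t=0$. Draw independent uniform signs $\sigma_t$. Writing $x(t)$ for the $t$-th coordinate of $x$, set
\[
f_t(x)=\alpha_t\,|x(t)-\sigma_ts_t/2|,\qquad h_t^k(x)=\alpha_t\max\{|x(t)|,s_t/2\}\quad\text{for all }k.
\]
Both functions are convex. Their difference is $-\sigma_t\alpha_t$ times the projection of $x(t)$ onto $[-s_t/2,s_t/2]$. Hence $\omega_t^k(s)\le\alpha_t\min\{s,s_t\}\le\varphi_t(s)$, by \eqref{eq:sub} and monotonicity. The move $x_t$ is independent of $\sigma_t$, so
\[
\mathbb E f_t(x_t)\ge\alpha_ts_t/2=\varphi_t(s_t)/4\ge\varphi_t(s_t^*)/8.
\]
Split the rounds greedily into maximal consecutive blocks $I$ with $\sum_{t\in I}s_t^2\le1$. On block $I$, use the comparator $\sum_{t\in I}\sigma_t(s_t/2)\one_t$. It lies in $X$ and has zero loss throughout $I$.

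Since $s_t^2\le1/4$, each block except the last has $\sum_{t\in I}s_t^2>3/4$. The sum over all rounds is at most $K/4$. If the comparator moves $n\ge1$ times, then $K>3n$, and so $P_T\le n\le K-1$. If it never moves, then $P_T=0$. Averaged over the signs, the expected D-DGap is at least $E_\varphi(K)/8$, so this also holds for some fixed choice of signs.

(b) Let $m=\lfloor\log_2d\rfloor$ and $n=\min\{T,(S+1)m\}$. Since $\ln(ed)\le3m$, we have $n\ge L/3$. Use the payoffs and comparators of (a), with $\varphi_t(s)=s$ for $t\le n$ and $\varphi_t=0$ afterwards. Then $E_\varphi(K)=\min\{n,\sqrt{Kn}\}\ge\min\{L,\sqrt{KL}\}/3$.

Only the predictors change. Divide the first $n$ rounds into at most $S+1$ intervals of length at most $m$. On each interval, assign sign patterns to the $d$ predictors so that every pattern occurs. Let $h_t^k$ be given by the formula for $f_t$ with the sign assigned to $k$, and let $h_t^k=0$ for $t>n$. All errors are $1$-Lipschitz, and one predictor is exact on each interval. The predictors do not depend on $\sigma$, so the calculation in (a) applies. \qed

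\subsection{Proof of Proposition~\ref{prop:level}}

Omit the level index from $c$, $\eta$, $\varepsilon$ and $B$, and let $\widehat\ell_t=\sum_k\xi_{t,i}^k\ell_t^k$. Strong convexity of the two problems in \eqref{eq:level} gives
\begin{align*}
\widehat\ell_t(x_{t,i})+\frac{\norm{x_{t,i}-c_t}^2+\norm{c_{t+1}-x_{t,i}}^2}{2\eta_t}&\le\widehat\ell_t(c_{t+1})+\frac{\norm{c_{t+1}-c_t}^2}{2\eta_t},\\
\ell_t(c_{t+1})+\frac{\norm{c_{t+1}-c_t}^2+\norm{u_t-c_{t+1}}^2}{2\eta_t}&\le\ell_t(u_t)+\frac{\norm{u_t-c_t}^2}{2\eta_t}.
\end{align*}
Adding them and using the definition of the scores yields
\[
\ell_t(x_{t,i})-\ell_t(u_t)\le\varepsilon_t+\frac{\norm{u_t-c_t}^2-\norm{u_t-c_{t+1}}^2}{2\eta_t}.
\]
The diameter is at most $1$, so $\norm{u_t-c_t}^2\le\norm{u_{t-1}-c_t}^2+2\norm{u_t-u_{t-1}}$. As $\eta_t$ is nonincreasing, summation by parts gives
\begin{equation}\label{eq:tele}
\sum_t\frac{\norm{u_t-c_t}^2-\norm{u_t-c_{t+1}}^2}{2\eta_t}\le\frac{\frac12+\sum_{t\ge2}\norm{u_t-u_{t-1}}}{\eta_T}\le B_T.
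\end{equation}
By Lemma~\ref{lem:budget}, the regret is at most $5B_T\le80R(2^i)$. \qed

\subsection{Proof of Proposition~\ref{prop:agg}}

Every $r_t^k$, and hence every median, is within $1$ of $r_t$ in the maximum norm. Each coordinate of $m_{t,n}$ lies between those of $m_{t,n-1}$ and $\mu_{t,n}$. Thus $a_t\le1$.

Say that scale $n$ \emph{fails} in round $t$ if its normalized Hedge weights give mass at least $1/2$ to $\{k:a_t^k>2^{-n}\}$. If it does not fail, then $\norm{\mu_{t,n}-r_t}_\infty\le2^{-n}$. If also $\norm{m_{t,n-1}-r_t}_\infty\le2^{1-n}$, then $r_t$ lies in the box in \eqref{eq:median}, and clipping gives $\norm{m_{t,n}-r_t}_\infty\le2^{-n}$.

By induction, $a_t\le2^{-N}\le1/T$ when no scale fails. If $n$ is the first scale to fail, then
\[
a_t\le\norm{m_{t,n-1}-r_t}_\infty+\sum_{j\ge n}2^{1-j}\le6\cdot2^{-n},
\]
so $H_\eta(a_t)\le36H_\eta(2^{-n})$. By Lemma~\ref{lem:hedge}, scale $n$ fails at most $6\,|\{t:a_t^{\kappa_t}>2^{-n}\}|+8L$ times. Therefore
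\[
\sum_tH_\eta(a_t)\le1+216\sum_t\ \sum_{n:\,2^{-n}<a_t^{\kappa_t}}H_\eta(2^{-n})+288L\sum_{n\ge1}H_\eta(2^{-n}).
\]
Since $H_\eta(a/2)\le H_\eta(a)/2$, the inner sum is at most $2H_\eta(a_t^{\kappa_t})$, and the last sum is at most $H_\eta(1)=\min\{1,\eta\}$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

For $z=(x,y)$ and $w=(u,v)$, let $\Phi_g(z,w)=\frac12(g(x,v)-g(u,y))$. This function is antisymmetric, and it is convex in $z$ when $g$ is convex-concave. The players share one family of levels $i=0,\dots,N$, with centers $c_i\in Z$, tuned by the budget rule. Level $i$ also keeps a cumulative cost $\Gamma_i$, initially $0$. We omit $t$ within a round.

\medskip\noindent\emph{The move.}
Let $\pi_i=1/((i+2)(i+3))$ for $i<N$, and let $\pi_N=1-\sum_{i<N}\pi_i\ge1/2$. Set
\[
\bar h_i=\sum_k\xi_i^kh^k,\qquad\theta_i=\frac1{32(1+1/\eta_i)},\qquad
\psi(p)=\sum_i\frac1{\theta_i}\Bigl(p_i\ln\frac{p_i}{\pi_i}-p_i+\pi_i\Bigr).
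\]
Let $i\vee j$ be the one of $i,j$ with the larger learning rate, with ties going to the larger index. The vectors $\mu=(p_i,p_iz_i)_{i=0}^N$, with $p$ in the simplex and $z_i\in Z$, form a compact convex set. On this set define
\begin{align*}
\Psi(\mu)&=\psi(p)+\sum_ip_i\Bigl(\Gamma_i+\frac{\norm{z_i-c_i}^2}{2\eta_i}\Bigr),\\
\mathcal L(\mu',\mu)&=\Psi(\mu')+\sum_{i,j}p_i'p_j\,\Phi_{\bar h_{i\vee j}}(z_i',z_j)-\Psi(\mu).
\end{align*}
Terms multiplied by a zero weight are zero. The function $\mathcal L$ is continuous, and it is convex in $\mu'$ because perspectives of convex functions are convex. It is antisymmetric because $i\vee j=j\vee i$. Hence it is convex-concave, and by the minimax theorem its value is $0$. The algorithm takes $\mu$ minimizing $\max_{\mu'}\mathcal L(\mu,\mu')$ and plays $\bar z=\sum_ip_iz_i$.

We have $\mathcal L(\mu',\mu)\ge0=\mathcal L(\mu,\mu)$ for all $\mu'$, so $\mu$ minimizes $\mathcal L(\cdot,\mu)$. The entropy has infinite slope at zero, which forces $p_i>0$ for all $i$. It follows that $z_i$ attains
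\[
M_i=\min_{w\in Z}\Bigl\{\widehat\ell_i(w)+\frac{\norm{w-c_i}^2}{2\eta_i}\Bigr\},\qquad
\widehat\ell_i=\sum_jp_j\Phi_{\bar h_{i\vee j}}(\cdot,z_j),
\]
and that $p$ minimizes $\ip{\Gamma+M}{\cdot}+\psi$ over the simplex.

\medskip\noindent\emph{The update.}
After observing $f$, let $\ell=\sum_jp_j\Phi_f(\cdot,z_j)$. The next center $c_i^+$ is the point attaining
\[
J_i=\min_{w\in Z}\Bigl\{\ell(w)+\frac{\norm{w-c_i}^2}{2\eta_i}\Bigr\}.
\]
Let $Q=\{z_j,c_j^+:0\le j\le N\}$. Writing $\Delta=\Phi_g(w,z)-\Phi_g(w',z)$, define
\[
\mathcal E_i(g)=\max_{z,w,w'\in Q}\ \max\Bigl\{\Delta-\frac{\norm{w-w'}^2}{2\eta_i},\ 4\theta_i\Delta^2\Bigr\}.
\]
The scores are $l_i^k=\mathcal E_i(f-h^k)$. For $g=f-h^k$ we have $|\Delta|\le\omega^k(\norm{w-w'})$ and $4\theta_i\Delta^2\le H_{\eta_i}(\omega^k(1))/8$. By \eqref{eq:delta}, the scores satisfy \eqref{eq:score}, so Lemma~\ref{lem:budget} applies. Finally, add $\gamma_i=J_i+4\varepsilon_i$ to $\Gamma_i$.

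\medskip\noindent\emph{One round.}
The functional $\mathcal E_i$ is convex in $g$ and nondecreasing in $\eta_i$. Hence
\[
\mathcal E_i(f-\bar h_{i\vee j})\le\mathcal E_{i\vee j}(f-\bar h_{i\vee j})\le\varepsilon_{i\vee j}\le\varepsilon_i+\varepsilon_j.
\]
Put $g_i=\ell-\widehat\ell_i$ and $\bar\varepsilon=\sum_jp_j\varepsilon_j$. Take $z=z_j$ in the definition of $\mathcal E_i$ and average over $j$ with weights $p_j$. This gives
\begin{equation}\label{eq:avg}
g_i(z_i)-g_i(c_i^+)-\frac{\norm{z_i-c_i^+}^2}{2\eta_i}\le\varepsilon_i+\bar\varepsilon,\qquad
4\theta_i\,g_i(w)^2\le\varepsilon_i+\bar\varepsilon\quad(w\in Q).
\end{equation}
For the second inequality we took $w'=z_j$ and used Jensen's inequality. By strong convexity, $M_i\ge\widehat\ell_i(z_i)$ and \eqref{eq:avg},
\[
J_i\ge M_i+\frac{\norm{c_i^+-z_i}^2}{2\eta_i}+g_i(c_i^+)\ge\ell(z_i)-\varepsilon_i-\bar\varepsilon.
\]
Antisymmetry gives $\sum_ip_i\ell(z_i)=0$, and so $\ip p\gamma\ge2\bar\varepsilon$.

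Comparing the two minimization problems gives $g_i(c_i^+)\le J_i-M_i\le g_i(z_i)$. Since $|g_i|\le1$, we get $\theta_i(\gamma_i-M_i)\ge-1$. Using \eqref{eq:avg}, $\varepsilon_i\le1$ and $\theta_i\le1/32$, we also get
\[
\theta_i(\gamma_i-M_i)^2\le2\theta_i(J_i-M_i)^2+32\theta_i\varepsilon_i^2\le\tfrac12(\varepsilon_i+\bar\varepsilon)+\varepsilon_i.
\]
Averaging over $i$ yields
\begin{equation}\label{eq:key}
\sum_ip_i\theta_i(\gamma_i-M_i)^2\le2\bar\varepsilon\le\ip p\gamma.
\end{equation}

\medskip\noindent\emph{Summation.}
Let $F_0=0$, and let $F_t$ be the minimum of $\ip{\Gamma_{t+1}}{\cdot}+\psi_t$ over the simplex. In round $t$, optimality of $p$ gives, for every $p'$ in the simplex,
\[
\ip{\Gamma+\gamma}{p'}+\psi(p')\ge\ip\Gamma p+\psi(p)+\ip\gamma p
+\sum_i\Bigl[(\gamma_i-M_i)(p_i'-p_i)+\frac1{\theta_i}\Bigl(p_i'\ln\frac{p_i'}{p_i}-p_i'+p_i\Bigr)\Bigr].
\]
With $s=\theta_i(\gamma_i-M_i)\ge-1$, the minimum of the $i$-th bracket over $p_i'\ge0$ is $-p_i(\exp(-s)-1+s)/\theta_i\ge-p_is^2/\theta_i$. The regularizers $\psi_t$ are nonnegative and nondecreasing in $t$, so $\ip\Gamma p+\psi(p)\ge F_{t-1}$. With \eqref{eq:key}, this shows that $F_t\ge F_{t-1}$. Hence $F_T\ge0$, and evaluating at $\one_i$ gives
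\[
-\sum_tJ_{t,i}\le4\sum_t\varepsilon_{t,i}+\psi_T(\one_i)\le16B_{T,i}+\frac{\ln(1/\pi_i)}{\theta_{T,i}}+\sum_j\frac{\pi_j}{\theta_{T,j}}.
\]
By Lemmas~\ref{lem:rate}(a) and~\ref{lem:budget}, $1/\theta_{T,j}=32(1+2^{-j}B_{T,j})=O(1+2^{-j/2}R(1))$. The right-hand side is therefore $O(R(2^i)+\ln(1/\pi_i))$.

Finally, Jensen's inequality and the optimality of $c_{t+1,i}$ give
\[
\Phi_{f_t}(\bar z_t,w_t)\le-\ell_t(w_t)\le-J_{t,i}+\frac{\norm{w_t-c_{t,i}}^2-\norm{w_t-c_{t+1,i}}^2}{2\eta_{t,i}}.
\]
The left-hand sides sum to half the D-DGap. Applying \eqref{eq:tele} in $Z$, we obtain $\ddgap\le O(R(2^i)+\ln(1/\pi_i))$ whenever $2^i\ge1+P_T$. The choices $i=\lceil\log_2(1+P_T)\rceil$ and $i=N$ give the two bounds. As in Theorem~\ref{thm:main}, $P_T$ may be replaced by $\min\{P_T,C_T\}$. \qed

\end{document}
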